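\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{namedassumption}{Assumption}
\newenvironment{assumption}[1]
 {\renewcommand{\thenamedassumption}{#1}\begin{namedassumption}}
 {\end{namedassumption}}

\DeclareMathOperator{\splus}{sp}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Sig}{\Sigma_2^{\mathsf p}}
\newcommand{\rnd}[1]{\lfloor #1\rceil}

\title{Second-level hardness of Boltzmann machine learning\\ and the Murray--Ghahramani conjecture}
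\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Murray and Ghahramani conjectured in 2004 that general undirected models admit no tractable Markov chain Monte Carlo (MCMC) scheme whose equilibrium is the parameter posterior. Assuming that the polynomial hierarchy does not collapse, we prove the conjecture for two classes of schemes: those with a computable unnormalised density on an extended state space, and reversible schemes that do not stall. We place no condition on the mixing time, and we exclude even an inverse-polynomial overlap with the posterior. Some restriction on the schemes is necessary, as a simple example shows.

The proof determines the complexity of the learning problem. For restricted Boltzmann machines on a given graph of bounded degree, approximate maximum likelihood training is $\Sig$-complete. Sampling the posterior under a standard Gaussian prior is $\Sig$-hard, and is possible with a $\Sig$ oracle. It follows that the sign problem of pseudo-marginal methods cannot be removed at polynomial cost. A separate argument excludes exact schemes for fully visible machines.
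\end{abstract}

\section{Introduction}
Bayesian learning of a probabilistic model is usually carried out by Markov chain Monte Carlo (MCMC). For a directed model, designing a valid chain is routine. The joint density of parameters, latent variables and data can be evaluated, so the Metropolis--Hastings rule gives the right equilibrium, and only the speed of mixing is in question. For undirected models, validity itself is the obstacle.

The standard example is the Boltzmann machine \cite{ackley}. Let $G$ be a graph on $N$ binary units $\sigma=(v,h)$, of which $v$ are visible and $h$ are hidden. The model is
\begin{equation}\label{eq:model}
p_\theta(v)=\frac1{Z_\theta}\sum_h e^{H_\theta(v,h)},
\qquad
H_\theta(\sigma)=\sum_i\theta_i\sigma_i+\sum_{ij\in G}\theta_{ij}\sigma_i\sigma_j,
\end{equation}
where $Z_\theta=\sum_{\sigma\in\{0,1\}^N}e^{H_\theta(\sigma)}$, and $\theta\in\mathbb R^d$ has one free coordinate for each unit and each edge. With the standard Gaussian prior $\gamma_d$ and observations $y_1,\dots,y_M$ of the visible units, the posterior is
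\begin{equation}\label{eq:posterior}
\pi(\mathrm d\theta)\propto e^{-MV(\theta)}\gamma_d(\mathrm d\theta),
\qquad
V(\theta)=-\frac1M\sum_{j=1}^M\log p_\theta(y_j).
\end{equation}
The factor $Z_\theta^{-M}$ does not cancel from the acceptance ratio, and for this reason $\pi$ is called \emph{doubly intractable} \cite{exchange}. Murray and Ghahramani \cite{mg} observed that the obvious remedy, placing parameters and units in one joint undirected model, changes the prior. They conjectured that
\begin{quote}
for general undirected models, there are no tractable MCMC \dots\ schemes giving the correct equilibrium distribution over parameters.
\end{quote}

Two families of exact methods have since been developed. The first cancels $Z_\theta$ against an exact draw from the model \cite{moller,exchange,yuan}, which is not available in general. The second inserts an unbiased estimator of $Z_\theta^{-M}$ into a pseudo-marginal chain \cite{andrieu,lyne,wei,chen}. These estimators can be negative, and the resulting averages are useful only when the mean sign is not too small.

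The known negative results do not decide the conjecture. Jacob and Thiery \cite{jacob} rule out a black-box conversion of unbounded estimators of $Z_\theta$ into non-negative unbiased estimators of its reciprocal, but the terms in \eqref{eq:model} have known bounds. Evaluating or simulating a restricted Boltzmann machine (RBM) is $\NP$-hard \cite{long}, as is recovering the parameters of a graphical model from its moments \cite{bgs,montanari}. Learning RBMs is also at least as hard as learning sparse noisy parities \cite{bkm}. None of this prevents a chain from having the right equilibrium, since the chain may mix slowly. The Gibbs sampler, for instance, is valid for every Ising model. Stronger hardness is known for exact optimisation of marginal probabilities \cite{park}, but it comes from exact counting and holds for directed models too. To our knowledge, no complexity-theoretic separation between singly and doubly intractable posteriors has been proved.

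We obtain one by moving up a level in the polynomial hierarchy. However slowly an ordinary MCMC scheme mixes, its equilibrium can be explored in polynomial time with an $\NP$ oracle. We show that a draw from \eqref{eq:posterior} can reveal the solution of a problem that is complete for $\Sig=\NP^{\NP}$.

Our contributions are the following.
\begin{itemize}
\item We prove that approximate maximum likelihood training of an RBM on a given graph is $\Sig$-complete. For every $\varepsilon\in(0,1/2)$ it is $\Sig$-hard to distinguish $\inf V\le N^\varepsilon$ from $\inf V\ge N^{1-\varepsilon}$, although $V(0)\le N$ always holds. The graphs have bounded degree, and no weights are tied or fixed.
\item We show that posterior sampling is $\Sig$-hard, and that a $\Sig$ oracle suffices for it.
\item We deduce the conjecture, unless the polynomial hierarchy collapses, for all schemes with a computable equilibrium density and all reversible schemes that do not stall. The same conclusion holds for signed pseudo-marginal methods. For fully visible machines, whose posteriors are log-concave, we exclude schemes that are accurate up to a multiplicative factor.
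\end{itemize}

Section~\ref{sec:background} fixes the setting and explains why the word ``tractable'' needs a definition. Section~\ref{sec:main} describes the results and gives that definition. Section~\ref{sec:csp} constructs a constraint system, which Sec.~\ref{sec:gap} turns into a hard training problem. Section~\ref{sec:posterior} treats posterior sampling, and Sec.~\ref{sec:mcmc} derives the consequences for Markov chains.

\section{Background and preliminary results}\label{sec:background}
An \emph{instance} $I$ consists of the adjacency matrix of $G$, the set of visible units and the list of observations. Its length $|I|$ is of order $N^2+MN$ at most. The machine is an RBM if every edge joins a visible unit to a hidden unit. In that case the hidden units can be summed out, giving
\begin{equation}\label{eq:rbm}
\log p_\theta(v)=\sum_{i\text{ visible}}\theta_iv_i
+\sum_{j\text{ hidden}}\splus\Big(\theta_j+\sum_{i\sim j}\theta_{ij}v_i\Big)-\log Z_\theta,
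\qquad \splus(t)=\log(1+e^t).
\end{equation}

For any machine, a partial derivative of $\log p_\theta(y)$ is a difference of two expectations of a $\{0,1\}$-valued statistic. Hence
\begin{equation}\label{eq:lip}
|V(\theta)-V(\theta')|\le\|\theta-\theta'\|_1,\qquad V\ge0,\qquad V(0)\le N.
\end{equation}
If $\|\theta^\circ\|_\infty\le B$, the cube of half-width $1/d$ around $\theta^\circ$ has prior mass at least $e^{-\Gamma_B}$, where $\Gamma_B=d(d+(B+1)^2)$. Integrating over this cube gives
\begin{equation}\label{eq:evidence}
\int e^{-MV}\,\mathrm d\gamma_d\ge\exp\big(-M(V(\theta^\circ)+1)-\Gamma_B\big).
\end{equation}

The conjecture in \cite{mg} is stated informally. If ``tractable'' meant only that each transition is cheap, it would be false for an uninteresting reason. The following chain, in the spirit of Bernoulli factory methods \cite{vats}, shows why.

\begin{example}[A chain that stalls]\label{ex:stall}
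On states $s=(\theta,h_1,\dots,h_M)$, let $P_0$ be a Metropolis kernel for the explicit weight
\[
w(s)=\exp\Big(-\tfrac12\|\theta\|_2^2-M\|\theta\|_1+\sum_{j=1}^M H_\theta(y_j,h_j)\Big).
\]
At each step, draw $M$ uniform configurations $\sigma_j$. Apply $P_0$ with probability $\prod_je^{H_\theta(\sigma_j)-\|\theta\|_1}$, and otherwise stay put. A move is then attempted with probability
\[
c(\theta)=\big(2^{-N}e^{-\|\theta\|_1}Z_\theta\big)^M.
\]
The chain is reversible for $w/c$, whose normalised $\theta$-marginal is $\pi$. However, it produces the factor $Z_\theta^{-M}$ by waiting for an event that can be exponentially rare.
\end{example}

\begin{remark}[Scope of the conjecture]\label{rem:scope}
The waiting can also be hidden in the state. Split each transition of a finite-precision version of this chain into a fixed number of steps, each of which records one random bit. The result is a non-reversible chain in which every possible transition has probability at least $1/2$. A meaningful form of the conjecture must exclude both devices. It must still admit the usual samplers for directed models, including those that mix exponentially slowly.
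\end{remark}

\subsection{Notation and cited results}
We write $[k]=\{1,\dots,k\}$, and $\rnd\theta$ for the coordinatewise rounding of $\theta$ to the nearest integer. The \emph{overlap} of two discrete laws is $\sum_\zeta\min\{\mu(\zeta),\nu(\zeta)\}$, that is, one minus their total variation distance.

Let $\varphi(u,w)$ be a formula in conjunctive normal form, with $u\in\{0,1\}^k$, $w\in\{0,1\}^m$ and $k\ge1$. We call $u$ \emph{blocking} if $\varphi(u,\cdot)$ is unsatisfiable. The following classical results are used.
\begin{itemize}
\item[(F1)] Deciding whether $\varphi$ has a blocking assignment is $\Sig$-complete \cite{stockph,wrathall}.
\item[(F2)] Suppose that $\Phi:\{0,1\}^n\to\{0,1\}$ is given by a circuit of fan-in two and logarithmic depth. In polynomial time one can construct indices $\ell_t\in[n]$ and permutations $\tau_t^0,\tau_t^1$ of a five-element set, for $t\in[L]$, such that
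\[
\tau_L^{x_{\ell_L}}\circ\dots\circ\tau_1^{x_{\ell_1}}
\]
is the identity when $\Phi(x)=1$ and a five-cycle when $\Phi(x)=0$. This is Barrington's theorem \cite{barrington}, applied to $1-\Phi$.
\item[(F3)] Suppose that we are given a nondeterministic circuit accepting a set $A$ and a rational $t>0$, with the promise that $|A|\ge t$ or $|A|\le t/2$. The first case is recognised by nondeterministic circuits of polynomial size \cite{gs}. The second is recognised by a $\Sig$ predicate \cite{sipser,stockcount}.
\item[(F4)] Given a circuit accepting a non-empty set $A$, a randomised algorithm with an $\NP$ oracle can estimate $|A|$ within a factor $1+\delta$ with failure probability $2^{-b}$. It can also sample uniformly from $A$ up to total variation error $2^{-b}$. The time is polynomial in the circuit size, $1/\delta$ and $b$ \cite{stockcount,jvv,bgp}. These results hold relative to any oracle.
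\item[(F5)] The polynomial hierarchy collapses to its third level if $\coNP\subseteq\NP/\poly$ \cite{yap}. It also does so if $\Sig\subseteq\mathsf P^{\NP}/\poly$, by the Karp--Lipton theorem \cite{kl} relative to an $\NP$ oracle.
\end{itemize}

To apply (F3) and (F4) we represent sums by sets. Let $\theta$ be rational with polynomially bounded entries. For a suitable polynomial $b$, the numbers $2^be^{H_\theta(\sigma)}$ are approximated, with exponentially small relative error, by integers $n_\theta(\sigma)$ computable in polynomial time. Up to this error, the set
\begin{equation}\label{eq:set}
A_\theta=\{(\sigma,i):1\le i\le n_\theta(\sigma)\}
\end{equation}
has size $2^bZ_\theta$. Sums over the hidden units alone are treated in the same way.

\section{Main results}\label{sec:main}
The argument passes through the objects
\[
\text{formula}\longrightarrow\text{constraint system}\longrightarrow\text{machine and data}
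\longrightarrow\text{posterior}\longrightarrow\text{equilibrium}.
\]
The main difficulty is that the learner chooses every weight, so we cannot build a formula into the energy. We control the learner through entropy instead. If a law $Q$ gives the same expected log-likelihood as the data, then $V(\theta)$ is at least the entropy of $Q$. We arrange that each satisfying assignment of $\varphi$ yields a law $Q$ of very large entropy, which only $k$ special hidden units can tell apart from the data. Each of these units can enforce one of two equalities, but not both. Its choice is one bit of $u$, and the loss can be small only if the chosen $u$ is blocking.

\medskip
\noindent\textbf{Informal main result.}
From $\varphi$ one can construct an RBM of bounded degree, a data set, and an efficient map $\theta\mapsto u(\theta)$ with the following property. If $\varphi$ has a blocking assignment, then
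\[
\pi\big(u(\theta)\text{ is blocking}\big)\ge1-e^{-M/2}.
\]
Consequently, unless the polynomial hierarchy collapses, no scheme satisfying one of the assumptions below has an equilibrium whose overlap with $\pi$ is always at least inverse polynomial. The precise statements are Theorems~\ref{thm:posterior} and~\ref{thm:conjecture}. Training is treated in Theorem~\ref{thm:training}, and fully visible machines in Theorem~\ref{thm:visible}.

\subsection{Assumptions}
A \emph{scheme} assigns to each instance $I$ a Markov kernel $P_I$ on $\{0,1\}^r$, an invariant law $\Pi_I$, and a read-out $\vartheta_I:\{0,1\}^r\to\mathbb Q^d$. Here $r$ is polynomial in $|I|$ and the read-out is computable in polynomial time. The state may contain arbitrary auxiliary variables. Continuous algorithms are understood in finite precision.

Let $\widehat\pi_I$ be the law of $\rnd{\vartheta_I(s)}$ under $\Pi_I$, and let $\overline\pi_I$ be the law of $\rnd\theta$ under the posterior. We denote their overlap by $\Omega(I)$. Rounding can only increase an overlap, so comparing the laws at this coarse scale strengthens our negative results.

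\subsubsection{Computable densities.}
The first condition is the one that holds for directed models.

\begin{assumption}{$(A_{\mathrm{den}})$}\label{ass:den}
A polynomial-time algorithm, given $I$ and $s$, decides whether $\Pi_I(s)>0$ and, if so, computes $\log_2\Pi_I(s)+\kappa_I$ to within $1/4$. The constant $\kappa_I$ is arbitrary and need not be known.
\end{assumption}

This places no restriction on the kernel. It covers Metropolis--Hastings, Gibbs and Hamiltonian samplers, their tempered and non-reversible variants, and data augmentation. It also covers pseudo-marginal chains, whose state includes the random bits used by the estimator.

\subsubsection{Reversible schemes.}
Some chains never evaluate their target. The exchange algorithm \cite{exchange} and Bernoulli factory samplers \cite{vats} accept moves through a random test whose success probability is unknown. The next condition admits such tests, provided that the chain does not stall.

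\begin{assumption}{$(A_{\mathrm{rev}})$}\label{ass:rev}
The kernel $P_I$ is reversible for $\Pi_I$, and
\[
P_I(s,s')=q_I(s,s')\,a_I(s,s'),\qquad s\ne s'.
\]
Here $q_I(s,s')\ge0$ is a rational number computable in polynomial time, and $a_I(s,s')$ is the success probability of a polynomial-time randomised test. A state $s_I$ of positive mass is computable in polynomial time. Every state of positive mass is joined to $s_I$ by a path of at most $r$ moves, each having $q_I>0$ and $a_I\ge1/r$ in both directions.
\end{assumption}

Since states can be padded, using one polynomial $r$ throughout loses no generality. The factor $q_I$ may be exponentially small and need not be normalised. In particular, any kernel that can be simulated in polynomial time has the displayed form with $q_I=1$. The path condition allows exponentially slow mixing, as for the single-site sampler of a low-temperature Ising model of bounded degree.

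\subsubsection{Certified densities.}
The proofs use only the following weaker property. Lemma~\ref{lem:cert} shows that each of the preceding assumptions implies it.

\begin{assumption}{$(A_{\mathrm{cert}})$}\label{ass:cert}
A family of polynomial-size circuits computes $\Lambda(I,s,c)\in\mathbb Z\cup\{-\infty\}$, where $c$ is a certificate of polynomial length. The value $\lambda_I(s)=\max_c\Lambda(I,s,c)$ is $-\infty$ when $\Pi_I(s)=0$. Otherwise, for a constant $\kappa_I$,
\begin{equation}\label{eq:cert}
|\lambda_I(s)-\log_2\Pi_I(s)-\kappa_I|\le1.
\end{equation}
\end{assumption}

\begin{remark}
A complexity assumption cannot be avoided. If $\mathsf P=\NP$, then $Z_\theta$ can be approximated in deterministic polynomial time \cite{stockcount}. A Metropolis chain using this approximation would satisfy Assumption~\ref{ass:den} with overlap close to one.
\end{remark}

\section{The constraint system}\label{sec:csp}
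We construct a system of constraints, each involving two variables. The number of its solutions depends strongly on whether an input satisfies the formula, but the marginal law on a single constraint does not reveal this.

\subsection{Construction}
Let $\mathcal P$ be the disjoint union of $[k]\times\{0,1\}$ and $[m]$. An \emph{input} $x\in\{0,1\}^n$, with $n=4k+2m$, consists of a pair of bits $(a_p,b_p)$ for each $p\in\mathcal P$. Write $\xi_p=a_p\oplus b_p$. We say that $x$ \emph{encodes} $(u,w)$ if
\begin{equation}\label{eq:encode}
\xi_{(i,u_i)}=0,\qquad \xi_{(i,1-u_i)}=1\quad(i\in[k]),
\qquad \xi_j=w_j\quad(j\in[m]).
\end{equation}
Set $\Phi(x)=1$ if $x$ encodes a satisfying assignment of $\varphi$, and $\Phi(x)=0$ otherwise. Equivalently, $\Phi$ checks that $\xi_{(i,0)}\ne\xi_{(i,1)}$ for every $i$, and evaluates $\varphi$ at $u_i=\xi_{(i,0)}$ and $w_j=\xi_j$. This takes logarithmic depth. We fix the permutations given by (F2), acting on the field $\F_5$, with $L\ge1$.

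Let $R\ge nL$ be an integer. The system has three groups of variables.
\begin{enumerate}
\item \emph{Copies of the input.} For $\ell\in[n]$ there are bits $x_{\ell,0},\dots,x_{\ell,L}$. Consecutive copies must be equal. Their common value is $x_\ell$.
\item \emph{The program.} There are states $\rho_0,\dots,\rho_L\in\F_5$ and gates $g_1,\dots,g_L\in\F_5\times\{0,1\}$. Writing $g_t=(\rho,\beta)$, we impose three separate constraints,
\[
\rho_{t-1}=\rho,\qquad x_{\ell_t,t}=\beta,\qquad \rho_t=\tau_t^\beta(\rho).
\]
\item \emph{Lines and points.} For $j\in[R]$ there are non-vertical lines $D_j,D_j'$ in the plane $\F_5^2$ and a point $z_j\in\F_5^2$. The slope of $D_1$ must be $\rho_0$, and that of $D_1'$ must be $\rho_L$. The remaining constraints are
\[
D_j=D_{j+1},\qquad D_j'=D_{j+1}'\quad(j<R),
\qquad z_j\in D_j,\qquad z_j\in D_j'\quad(j\le R).
\]
\end{enumerate}
Each variable takes at most $25$ values and occurs in at least one and at most three constraints. Let $\mu_x$ denote the uniform law on the solutions with input $x$.

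\subsection{Local marginals}
Starting the program from a uniform state conceals its progress. This is a simple form of Kilian's randomisation of branching programs \cite{kilian}. The lines convert the concealed output into entropy.

\begin{lemma}\label{lem:local}
There are $125$ solutions with input $x$ if $\Phi(x)=0$, and $25\cdot5^R$ if $\Phi(x)=1$. Moreover, let $f$ be a sum of terms, each depending only on the two variables of one constraint. Then $x\mapsto\int f\,\mathrm d\mu_x$ is an affine function on $\{0,1\}^n$.
\end{lemma}

\begin{proof}
The input and $\rho_0$ determine the first two groups of variables. If $\Phi(x)=0$, then $\rho_L\ne\rho_0$, because a five-cycle has no fixed point. The two lines meet in a single point $z$, so $z_j=z$ for all $j$. The solutions correspond bijectively to the $125$ pairs $(\rho_0,z)$.

If $\Phi(x)=1$, the two lines have equal slopes and a common point, so they coincide. A solution then consists of one of the $25$ lines, which determines $\rho_0$, and of $R$ arbitrary points on it.

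In both cases $\rho_0$ is uniform under $\mu_x$. Each $\rho_t$ is its image under a permutation fixed by $x$, and is therefore uniform too. The joint law of $(\rho_{t-1},x_{\ell_t,t},g_t,\rho_t)$ thus depends on $x$ only through $x_{\ell_t}$. The law of two consecutive input copies also depends on a single bit.

Next, $(D_j,z_j)$ is uniform on the $125$ incident line--point pairs. This is immediate when $\Phi(x)=1$. When $\Phi(x)=0$, it holds because the slope $\rho_0$ and the point $z$ are independent and uniform. The same is true of $\rho_L$ and $z$, so $(D_j',z_j)$ has this law as well. In particular every line is uniform, which fixes the laws on the equality and slope constraints. No marginal on a constraint of the third group depends on $x$.

The expectation of each term of $f$ is therefore a function of at most one bit of $x$, and any such function is affine.
\end{proof}

\section{Likelihood gap}\label{sec:gap}
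We now define the machine and its data, and then bound the loss from above and from below.

\subsection{The machine and the data}
There is one visible unit for each pair consisting of a variable and one of its values. We identify an assignment with the visible configuration in which exactly the corresponding units are on. Two distinct units \emph{conflict} if they belong to the same variable, or if their values violate a constraint. The hidden units are of two kinds.
\begin{itemize}
\item Each conflicting pair has a hidden unit adjacent to exactly those two visible units.
\item Each $i\in[k]$ has a \emph{selector}. It is adjacent to the four units that indicate $x_{\ell,0}=1$, where $x_\ell$ ranges over the bits $a_{(i,0)},b_{(i,0)},a_{(i,1)},b_{(i,1)}$.
\end{itemize}
This is an RBM. Its hidden degrees are at most $4$, and its visible degrees are at most $24+75+1=100$. Since $R\ge nL$, there is an absolute integer constant $C_0$ such that
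\begin{equation}\label{eq:size}
R\le N\le C_0R.
\end{equation}

For the data we need a small family of inputs. Let $k'=\lceil\log_2k\rceil$ and choose distinct $e_1,\dots,e_k\in\F_2^{k'}$. Give the pair $p=(i,0)$ the label $\alpha_p=(1,0,e_i)\in\F_2^{k'+2}$, and every other pair the label $\alpha_p=(0,1,0)$. For $\omega\in\F_2^{k'+2}$ and $\xi\in\{0,1\}^{\mathcal P}$, define the input $x(\omega,\xi)$ by
\[
a_p=\langle\alpha_p,\omega\rangle,\qquad b_p=a_p\oplus\xi_p.
\]
Let $\omega$ be uniform, and set $\eta_p=2a_p-1$ and $\chi_i=\eta_{(i,0)}\eta_{(i,1)}$. Orthogonality of characters gives three properties.
\begin{enumerate}
\item[(P1)] For each fixed $\xi$, every bit of $x(\omega,\xi)$ has mean $1/2$.
\item[(P2)] The signs $\eta_{(i,0)}$ and $\eta_{(i,1)}$ are independent and uniform.
\item[(P3)] The character $\chi_i$, whose label is $(1,1,e_i)$, is orthogonal to the constants, to every $\eta_p$, and to every $\chi_j$ with $j\ne i$.
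\end{enumerate}

The data set lists, for each $\omega$, all solutions with input $x(\omega,0)$. These inputs encode no assignment, so each has $125$ solutions. There are at most $1000k$ observations, and
\begin{equation}\label{eq:loss}
V(\theta)=-\E_\omega\int\log p_\theta\,\mathrm d\mu_{x(\omega,0)}.
\end{equation}

Finally, we read an assignment from the parameters. Let $A_{i,\beta}(\theta)$ be the average of the two weights joining selector $i$ to the pair $(i,\beta)$. Set $u_i(\theta)=0$ if $|A_{i,0}(\rnd\theta)|\ge|A_{i,1}(\rnd\theta)|$, and $u_i(\theta)=1$ otherwise. Then $u=u(\theta)$ depends only on $\rnd\theta$. As rounding changes each average by at most $1/2$,
\begin{equation}\label{eq:decode}
|A_{i,1-u_i}(\theta)|\le|A_{i,u_i}(\theta)|+1.
\end{equation}

\subsection{Upper bound on the loss}
We use the familiar fact that hidden units can simulate interactions between visible units (see, e.g., \cite{martens}).

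\begin{lemma}\label{lem:upper}
If $\varphi$ has a blocking assignment, then some $\theta^\circ$ with $\|\theta^\circ\|_\infty\le200N$ satisfies $V(\theta^\circ)\le n+6$.
\end{lemma}

\begin{proof}
Let $u$ be blocking, and let $n_0$ be the number of variables in the constraint system. For an arbitrary visible configuration $v$, let $|v|$ be the number of active units and $c(v)$ the number of conflicting pairs that are both active. Let $c'(v)$ count the indices $i$ for which the two neighbours of selector $i$ belonging to the pair $(i,u_i)$ differ. Define the integer
\[
\Psi(v)=|v|-2c(v)-c'(v).
\]
Switching off one unit from each active conflict leaves at most $n_0$ active units. Thus $|v|-c(v)\le n_0$, and $\Psi(v)\le n_0-c(v)-c'(v)$. It follows that $\Psi(v)=n_0$ exactly when $v$ is a solution with $\xi_{(i,u_i)}=0$ for all $i$. Every observation is such a maximiser.

If the input of a maximiser encodes an assignment, then \eqref{eq:encode} forces its first part to be $u$. Since $u$ is blocking, every maximiser has $\Phi(x)=0$. By Lemma~\ref{lem:local} there are at most $125\cdot2^n$ maximisers.

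We now realise $N\Psi$ in the machine. For bits $a,b$,
\begin{align*}
-2Nab&=\big(2N(2a-2b-1)\big)^+-2Na,\\
-N\mathbf 1_{a\ne b}&=\big(2N(2a+2b-3)\big)^+-Na-Nb.
\end{align*}
Use the first bracket as the input of each conflict unit. Use the second for selector $i$ on the pair $(i,u_i)$, with its other two weights equal to zero. The visible biases absorb the linear terms, and all parameters are bounded by $200N$.

Every bracket has absolute value at least $2N$, and $0\le\splus(t)-t^+\le e^{-|t|}$. By \eqref{eq:rbm}, the unnormalised log-probability of $v$ lies between $N\Psi(v)$ and $N\Psi(v)+1$. Hence each observation satisfies
\[
\frac1{p_{\theta^\circ}(y)}\le e\,\big(125\cdot2^n+2^Ne^{-N}\big)\le e^{n+6}.\qedhere
\]
\end{proof}

\subsection{Lower bound on the loss}
The next inequality says that a selector can favour both of its equalities only by creating an interaction between its two pairs. We will then show that the data penalise this interaction.

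\begin{lemma}[Selector inequality]\label{lem:selector}
Let $\eta,\eta'$ be independent uniform signs, and let $A,B,B',C\in\mathbb R$ with $|B|\le|A|+1$. Put $\psi=\splus(C+A\eta+B\eta')$. Then
\[
\E\splus(C+A\eta+B'\eta')\ge\E\psi-|\E[\eta\eta'\psi]|-1.
\]
\end{lemma}

\begin{proof}
The function $f(t)=\E\splus(C+t\eta)$ is even, convex and $1$-Lipschitz. In particular it is non-decreasing on $[0,\infty)$. Conditioning on $\eta\eta'$ gives
\[
\E\psi=\frac{f(A+B)+f(A-B)}2,\qquad
\E[\eta\eta'\psi]=\frac{f(A+B)-f(A-B)}2.
\]
Therefore
\[
\E\psi-|\E[\eta\eta'\psi]|=\min\{f(A+B),f(A-B)\}=f(|A|-|B|)\le f(|A|+1)\le f(A)+1.
\]
The left-hand side of the claim equals $(f(A+B')+f(A-B'))/2$, which is at least $f(A)$ by convexity.
\end{proof}

\begin{lemma}\label{lem:lower}
For every $\theta\in\mathbb R^d$ such that $u(\theta)$ is not blocking,
\[
V(\theta)\ge\frac R{k+1}.
\]
\end{lemma}

\begin{proof}
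Evaluate \eqref{eq:rbm} on a solution with input $x$. The term of selector $i$ is a function $\psi_i(x)$ of four input bits. Every other term depends only on the variables of one constraint. Lemma~\ref{lem:local} therefore gives an affine function $\mathcal A$ such that
\begin{equation}\label{eq:decomp}
\mathcal L(x):=\int\log p_\theta\,\mathrm d\mu_x=\mathcal A(x)+\sum_{i=1}^k\psi_i(x).
\end{equation}

We first bound the interactions. On the data inputs, $\psi_i(x(\omega,0))$ is a linear combination of $1$, $\eta_{(i,0)}$, $\eta_{(i,1)}$ and $\chi_i$. Let $J_i$ be its coefficient on $\chi_i$. The function $\mathcal A(x(\omega,0))$ is a linear combination of $1$ and the $\eta_p$. By (P3), $J_i=\E_\omega[\chi_i\mathcal L(x(\omega,0))]$. Since $\mathcal L\le0$, equation \eqref{eq:loss} yields
\begin{equation}\label{eq:J}
|J_i|\le V(\theta).
\end{equation}

Now let $u=u(\theta)$, choose $w$ with $\varphi(u,w)=1$, and define $\xi$ by \eqref{eq:encode}. Fix $i$, and write $\eta=\eta_{(i,u_i)}$ and $\eta'=\eta_{(i,1-u_i)}$. Let $C$ be the bias of selector $i$ plus half the sum of its four weights. On $x(\omega,0)$ the input of this selector is
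\[
C+A_{i,u_i}(\theta)\,\eta+A_{i,1-u_i}(\theta)\,\eta'.
\]
On $x(\omega,\xi)$ it is $C+A_{i,u_i}(\theta)\,\eta+B'\eta'$, where $B'$ is half the difference of the two weights on the pair $(i,1-u_i)$. By (P2) and \eqref{eq:decode}, Lemma~\ref{lem:selector} applies and gives
\[
\E_\omega\psi_i(x(\omega,\xi))\ge\E_\omega\psi_i(x(\omega,0))-|J_i|-1.
\]
By (P1), the affine function $\mathcal A$ has the same mean on the two families of inputs. Set $Q=\E_\omega\mu_{x(\omega,\xi)}$. Summing over $i$ and using \eqref{eq:decomp} and \eqref{eq:J}, we obtain
\[
-\int\log p_\theta\,\mathrm dQ\le(k+1)V(\theta)+k.
\]

The left-hand side is a cross-entropy, so it is at least the entropy of $Q$. Every input $x(\omega,\xi)$ has $\Phi=1$. By Lemma~\ref{lem:local}, no atom of $Q$ exceeds $5^{-R}$. Thus
\[
R\log5\le(k+1)V(\theta)+k.
\]
The claim follows because $R\ge4k$ implies $R\log5-k\ge R$.
\end{proof}

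\subsection{Complexity of training}
Define the promise problem \textsc{RBM-Fit} as follows. The input is an RBM instance, a rational $t$, and positive integers $B$ and $K$ written in unary. The answer is yes if $\min_{\|\theta\|_\infty\le B}V(\theta)\le t$, and no if this minimum is at least $t+1/K$.

\begin{theorem}[Maximum likelihood]\label{thm:training}
The problem \textsc{RBM-Fit} is $\Sig$-complete. Moreover, fix $\varepsilon\in(0,1/2)$. For RBMs of maximum degree $100$, it is $\Sig$-hard to distinguish
\[
\min_{\|\theta\|_\infty\le200N}V(\theta)\le N^\varepsilon
\qquad\text{from}\qquad
\inf_{\theta\in\mathbb R^d}V(\theta)\ge N^{1-\varepsilon}.
\]
\end{theorem}

\begin{proof}
Take $R=nL+(C_0(n+8))^{\lceil1/\varepsilon\rceil}$, so that the construction takes polynomial time. By \eqref{eq:size}, $N^\varepsilon\ge C_0(n+8)$, and hence
\begin{equation}\label{eq:gap}
n+8\le N^\varepsilon\le N^{1-\varepsilon}\le\frac R{k+1}.
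\end{equation}
If a blocking assignment exists, Lemma~\ref{lem:upper} gives the first alternative. If none exists, Lemma~\ref{lem:lower} applies to every $\theta$ and gives the second. With (F1), this proves the gap statement. The choices $t=n+6$, $B=200N$ and $K=1$ give the hardness of \textsc{RBM-Fit}.

For membership, we may assume $0\le t\le N$ by \eqref{eq:lip}. Guess $\theta$ on a grid of mesh $1/(4Kd)$ in the box. In a yes-instance some grid point has $V\le t+1/(4K)$, while in a no-instance all have $V\ge t+1/K$. By \eqref{eq:rbm}, $V(\theta)-\log Z_\theta$ can be computed to exponential precision in polynomial time. The two cases therefore give an upper and a lower bound on the size of the set $A_\theta$ in \eqref{eq:set}. These bounds are computable and differ by a factor of at least $e^{1/(2K)}$. For the $4K$-fold Cartesian power of $A_\theta$ the factor is $e^2>2$, so (F3) recognises the smaller case by a $\Sig$ predicate. The guess of $\theta$ merges with its existential quantifier.
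\end{proof}

\section{Posterior sampling}\label{sec:posterior}
Repeating the observations leaves $V$ unchanged and concentrates the posterior. Tosh and Dasgupta \cite{tosh} used this device to reduce maximum likelihood estimation to sampling.

\begin{theorem}[Hardness of sampling]\label{thm:posterior}
From $\varphi$ one can construct in polynomial time an RBM instance $I$ with maximum degree $100$ and $|I|=O(M^2)$. If $\varphi$ has a blocking assignment, then
\[
\pi\big(u(\theta)\text{ is not blocking}\big)\le e^{-M/2}.
\]
\end{theorem}

\begin{proof}
Use the instance of Theorem~\ref{thm:training} with $\varepsilon=1/3$. Repeat the whole data set until $M\ge2\Gamma_{200N}$. This bound is polynomial and exceeds $N$, so $|I|=O(M^2)$. By Lemma~\ref{lem:upper} and \eqref{eq:evidence}, the normalising constant of $\pi$ is at least $e^{-M(n+7)-M/2}$. By Lemma~\ref{lem:lower} and \eqref{eq:gap}, $V\ge n+8$ wherever $u(\theta)$ is not blocking. That set has unnormalised mass at most $e^{-M(n+8)}$, and taking the ratio proves the claim.
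\end{proof}

Thus one posterior draw, followed by one satisfiability query, decides a $\Sig$-complete problem. The prior enters only through \eqref{eq:evidence}. It may be replaced by any prior that gives mass at least $\exp(-N^{O(1)})$ to the cubes used there.

\begin{remark}[Uncertain structure]
Uncertainty about the graph can take the place of hidden units. Replace each conflict unit by a direct edge. Replace selector $i$ by an edge within the pair $(i,u_i)$, and give $u$ the uniform prior. For blocking $u$, the function $N\Psi$ is realised exactly and gives $V\le n+6$. For any other $u$, the law $Q$ agrees with the data on every unit and edge, so $V\ge R\log5$ for all weights. The bound \eqref{eq:evidence} loses only a factor $2^{-k}$. Sampling the graph of a fully visible machine from this posterior is therefore $\Sig$-hard as well.
\end{remark}

The second level is also sufficient.

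\begin{theorem}[Sampling with an oracle]\label{thm:oracle}
A randomised algorithm with a $\Sig$ oracle, given any instance $I$, an integer $b\ge0$ and $\delta\in(0,1)$, samples the posterior law of $2^{-b}\rnd{2^b\theta}$ to within total variation distance $\delta$. Its running time is polynomial in $|I|$, $b$ and $1/\delta$.
\end{theorem}

\begin{proof}
Equations \eqref{eq:lip} and \eqref{eq:evidence}, with $\theta^\circ=0$, give $\pi\le e^{M(N+1)+\Gamma_1}\gamma_d$. Hence all but $\delta/8$ of the posterior mass lies in a cube of polynomial half-width $B$, which we take to be a union of rounding cells. On this cube the log-density is $(M+B)$-Lipschitz for $\|\cdot\|_1$. Divide the cells into equal dyadic subcubes on which it varies by at most $\delta/32$. Their centres have descriptions of polynomial length.

At a centre $\theta$ the density is proportional to
\[
e^{-\|\theta\|_2^2/2}\,Z_\theta^{-M}\prod_{j=1}^M\sum_he^{H_\theta(y_j,h)}.
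\]
Apply (F4) to the sets representing these sums. With an $\NP$ oracle we obtain an integer $w(\theta)$ of polynomial length, within a factor $e^{\pm\delta/32}$ of a fixed multiple of the density. Make the failure probability so small that, with probability at least $1-\delta/8$, one random string is correct at all centres simultaneously. Draw this string and keep it fixed.

The set $\{(\theta,i):1\le i\le w(\theta)\}$ is now accepted by a polynomial-size circuit with $\NP$ gates. By the relativised form of (F4), a $\Sig$ oracle samples from it with error $\delta/8$. Return the rounded value of $\theta$. The normalised weights are within $e^{\pm\delta/8}$ of the subcube probabilities of the truncated posterior, so the four errors sum to less than $\delta$.
\end{proof}

\section{Markov chain methods}\label{sec:mcmc}
We first show that an $\NP$ oracle can explore the equilibrium of any scheme satisfying our assumptions. We then apply this to machines with hidden units, and finally treat fully visible machines.

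\subsection{Control of the equilibrium}
\begin{lemma}\label{lem:cert}
Each of Assumptions~\ref{ass:den} and~\ref{ass:rev} implies Assumption~\ref{ass:cert}.
\end{lemma}

\begin{proof}
Under Assumption~\ref{ass:den}, round the computed value and ignore the certificate.

Under Assumption~\ref{ass:rev}, estimate $a_I(s,s')$ by the success frequency $\widehat a$ in repeated tests. By Hoeffding's inequality, polynomially many tests give an error of at most $1/(32r^2)$ with failure probability below $2^{-|I|-2r}$. As in Adleman's argument \cite{adleman}, some random string is correct for all triples $(I,s,s')$ of the given length. We build it into the circuit.

A certificate for $s$ is a path $s_I=s_0,s_1,\dots,s_j=s$ of at most $r$ moves. The circuit returns $-\infty$ unless every move has $q_I>0$ and $\widehat a\ge1/(2r)$ in both directions. The paths in the assumption pass this check. On any path that passes, $|a_I/\widehat a-1|\le1/(16r)$, so all transition probabilities are positive. Detailed balance then gives
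\[
\frac{\Pi_I(s)}{\Pi_I(s_I)}=\prod_{t=1}^j
\frac{q_I(s_{t-1},s_t)\,a_I(s_{t-1},s_t)}{q_I(s_t,s_{t-1})\,a_I(s_t,s_{t-1})}>0.
\]
Since $|\log_2(1+x)|\le2|x|$ for $|x|\le1/2$, replacing each $a_I$ by $\widehat a$ changes the binary logarithm of this product by at most $1/4$. The circuit returns an integer within $3/4$ of the resulting logarithm. This proves \eqref{eq:cert} with $\kappa_I=-\log_2\Pi_I(s_I)$.
\end{proof}

The next lemma applies the isolation technique of Valiant and Vazirani \cite{vv} to level sets of the density.

\begin{lemma}\label{lem:isolate}
Suppose that Assumption~\ref{ass:cert} holds, and let $T=r+|I|+2$. A randomised polynomial-time algorithm, with polynomial advice and an $\NP$ oracle, either fails or returns a state. For every set $S$ of states, it returns an element of $S$ with probability at least
\[
\frac{\Pi_I(S)-2^{-|I|}}{32(T+1)(r+1)}.
\]
\end{lemma}

\begin{proof}
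The advice is the circuit for $\Lambda$. Find $\lambda^*=\max_s\lambda_I(s)$ by binary search with the oracle. Choose $t\in\{0,\dots,T\}$ and $j\in[r+1]$ uniformly, and draw a uniform affine map $f:\F_2^r\to\F_2^j$. Membership of
\[
A_t=\{s:\lambda_I(s)\ge\lambda^*-t\}
\]
has short certificates. The oracle can therefore find an element of $A_t$ with $f(s)=0$ whenever one exists, and we return it.

Fix $s$ with $\lambda_I(s)\ge\lambda^*-T$. Consider the choices $t=\lambda^*-\lambda_I(s)$ and $j$ with $2|A_t|\le2^j<4|A_t|$. By \eqref{eq:cert}, each state in $A_t$ has mass at least $\Pi_I(s)/4$, so $|A_t|\le4/\Pi_I(s)$. By pairwise independence, $s$ is the only zero of $f$ in $A_t$ with probability at least
\[
2^{-j}\big(1-2^{-j}|A_t|\big)\ge\frac1{8|A_t|}\ge\frac{\Pi_I(s)}{32}.
\]
These values of $t$ and $j$ are chosen with probability $1/((T+1)(r+1))$. The states with $\lambda_I(s)<\lambda^*-T$ have total mass at most $2^r2^{2-T}=2^{-|I|}$. Summing over the other states of $S$ completes the proof.
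\end{proof}

\subsection{Machines with hidden units}
\begin{theorem}[No tractable scheme]\label{thm:conjecture}
Suppose that a scheme satisfies Assumption~\ref{ass:den}, \ref{ass:rev} or~\ref{ass:cert}. Suppose also that, for some polynomial $p$,
\[
\Omega(I)\ge\frac1{p(|I|)}
\]
on every RBM instance of maximum degree at most $100$. Then the polynomial hierarchy collapses to its third level.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cert} we may assume~\ref{ass:cert}. Given $\varphi$, construct the instance $I$ of Theorem~\ref{thm:posterior} and run the algorithm of Lemma~\ref{lem:isolate}. If it returns $s$, ask the oracle whether $u(\vartheta_I(s))$ is blocking, and accept if it is. A formula with no blocking assignment is never accepted.

Suppose that a blocking assignment exists, and let $S$ be the set of states that lead to acceptance. Since $u(\theta)$ depends only on $\rnd\theta$, Theorem~\ref{thm:posterior} gives
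\[
\Pi_I(S)\ge\Omega(I)-e^{-M/2}.
\]
As $|I|=O(M^2)$, Lemma~\ref{lem:isolate} gives an inverse-polynomial acceptance probability for all sufficiently long formulas. Polynomially many repetitions reduce the error below the reciprocal of the number of formulas of that length. One choice of the random bits is then correct for all of them, and we add it to the advice. By (F1), $\Sig\subseteq\mathsf P^{\NP}/\poly$, and (F5) gives the collapse.
\end{proof}

The tolerance of this theorem allows us to include methods whose equilibrium is deliberately incorrect. Consider a finite parameter grid whose points have descriptions of polynomial length. Suppose that an algorithm, using a sequence $\omega$ of fair bits, computes an integrable rational estimator $\widehat w_I(\theta,\omega)$ of either sign. Its mean is $c_I\widetilde\pi_I(\theta)$, where $c_I>0$ and $\widetilde\pi_I$ is a probability on the grid whose rounding has overlap at least $1/2$ with $\overline\pi_I$.

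The signed pseudo-marginal method \cite{lyne} targets the law $\check\Pi_I$ proportional to $|\widehat w_I(\theta,\omega)|\,\mathbb P(\mathrm d\omega)$, and reweights by the sign. Let $\overline s_I$ be the mean sign under $\check\Pi_I$, and let $\overline t_I\ge1$ be the mean running time of the estimator under the same law.

\begin{proposition}[The sign problem]\label{prop:sign}
Unless the polynomial hierarchy collapses, $\overline t_I/\overline s_I$ is not polynomially bounded on RBM instances of maximum degree at most $100$.
\end{proposition}

\begin{proof}
Suppose that $\overline t_I/\overline s_I\le p$, where $p=p(|I|)$ is an integer-valued polynomial. We have $\overline s_I=c_I/\sum_\theta\E|\widehat w_I(\theta,\cdot)|$. The $\theta$-marginal of $\check\Pi_I$ therefore dominates $\overline s_I\widetilde\pi_I$, and its rounding has overlap at least $\overline s_I/2$ with $\overline\pi_I$.

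By Markov's inequality, the estimator exceeds $4p$ steps on a set of $\check\Pi_I$-mass at most $\overline s_I/4$. Condition on the complement, and retain $\theta$ and the first $4p$ bits of $\omega$. The resulting law is proportional to $|\widehat w_I|$ on the states where the estimator halts within $4p$ steps. A Metropolis chain for it satisfies Assumption~\ref{ass:den}, and its overlap is at least $\overline s_I/4\ge1/(4p)$. Theorem~\ref{thm:conjecture} applies.
\end{proof}

\subsection{Fully visible machines}
The principal example in \cite{mg} has no hidden units. Its posterior is log-concave, and the selectors are not available. Exact schemes can nevertheless be excluded. Lower bounds on a sum of non-negative terms have short proofs by (F3), a principle also used for sign-free quantum systems \cite{bravyi}. An exact scheme would express $1/Z_\theta$ as such a sum, and would thereby prove upper bounds on $Z_\theta$.

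Let $I_n$ be the complete graph on $n$ visible units, with the single observation $y=0$.

\begin{theorem}[No exact scheme]\label{thm:visible}
Suppose that a scheme satisfies Assumption~\ref{ass:den}, \ref{ass:rev} or~\ref{ass:cert} on the instances $I_n$. Suppose that, for all large $n$ and all $\zeta\in\mathbb Z^d$ with $\|\zeta\|_\infty\le2n^3$,
\[
e^{-n^2}\,\overline\pi_{I_n}(\zeta)\le\widehat\pi_{I_n}(\zeta)\le e^{n^2}\,\overline\pi_{I_n}(\zeta).
\]
Then $\coNP\subseteq\NP/\poly$, and the polynomial hierarchy collapses to its third level.
\end{theorem}

\begin{proof}
We assume~\ref{ass:cert} and drop the subscript $I_n$. Let $F$ be a graph on $[n]$ with $m$ edges and independence number $\alpha(F)$. Deciding whether $\alpha(F)\le b$, for $b\in[n]$, is $\coNP$-complete. We give nondeterministic circuits for this problem.

Let $\zeta_F$ have all biases equal to $n^3$, weights $-2n^3$ on the edges of $F$, and zero weights elsewhere. The deletion argument of Lemma~\ref{lem:upper} shows that $\max H_{\zeta_F}=n^3\alpha(F)$. If $\rnd\theta=\zeta_F$ and $n\ge2$, then
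\[
|\log Z_\theta-n^3\alpha(F)|\le d/2+n\log2\le n^2.
\]
The likelihood is $p_\theta(0)=1/Z_\theta$, and the prior mass of this rounding cell depends only on $n$ and $m$. Let $c_{n,m}$ be that mass divided by the normalising constant of $\pi$. The set $S_F=\{s:\rnd{\vartheta(s)}=\zeta_F\}$ then satisfies
\[
|\log\Pi(S_F)-\log c_{n,m}+n^3\alpha(F)|\le2n^2.
\]
With $\tau=c_{n,m}e^{-n^3b-2n^2}$, it follows that
\begin{equation}\label{eq:cases}
\Pi(S_F)\ge\tau\quad\text{if }\alpha(F)\le b,
\qquad
\Pi(S_F)\le\tau e^{4n^2-n^3}\quad\text{if }\alpha(F)>b.
\end{equation}

We convert this into a statement about set sizes. For an integer $j$, the set $A_j=\{s\in S_F:\lambda(s)\ge j\}$ is accepted by a nondeterministic circuit of polynomial size. By \eqref{eq:cert},
\begin{equation}\label{eq:levelupper}
2^j|A_j|\le2^{\kappa+1}\Pi(S_F)\qquad\text{for every }j.
\end{equation}
The states of $S_F$ whose level $\lambda(s)$ is at least $r+3$ below the largest level in $S_F$ carry at most half its mass. One of the other $r+3$ levels carries at least $\Pi(S_F)/(2(r+3))$. Hence
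\begin{equation}\label{eq:levellower}
2^j|A_j|\ge\frac{2^\kappa\Pi(S_F)}{4(r+3)}\qquad\text{for some attained level }j.
\end{equation}

For each $(m,b)$, store as advice the integer $g$ with $2^g\le2^\kappa\tau/(4(r+3))<2^{g+1}$. It has polynomial length, because $|\log\tau|$ is polynomially bounded and $\kappa$ is within $r+1$ of $\max_s\lambda(s)$. Guess $j$ with $g-j\le r$, and set $t=\max\{1,2^{g-j}\}$.

If $\alpha(F)\le b$, then \eqref{eq:cases} and \eqref{eq:levellower} give a guess with $|A_j|\ge t$. If $\alpha(F)>b$, then \eqref{eq:cases} and \eqref{eq:levelupper} give, for every guess and all large $n$,
\[
|A_j|\le16(r+3)\,e^{4n^2-n^3}\,2^{g-j}\le t/2.
\]
By (F3), nondeterministic circuits of polynomial size recognise the first case. The collapse follows from (F5).
\end{proof}

\section{Discussion}
We have placed the training of restricted Boltzmann machines, and the sampling of Boltzmann machine posteriors, at the second level of the polynomial hierarchy. Distributions with a computable unnormalised density need only the first level. This gives the term ``doubly intractable'' a precise meaning. Unless the hierarchy collapses, no polynomial number of auxiliary variables removes the difference, however long the chain is run.

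The results have three limits. First, they do not cover chains with an intractable equilibrium density that either violate detailed balance or lack short paths of usable moves. Example~\ref{ex:stall} and Remark~\ref{rem:scope} show that valid chains of these kinds exist, although Theorem~\ref{thm:posterior} prevents them from mixing rapidly on all instances. Second, for a fully visible machine on a fixed graph we exclude multiplicative accuracy, and leave accuracy in total variation open. Third, the hardness is a worst-case statement in which the graph is part of the input and the data need not come from the model. We do not know whether training a fully connected RBM is also $\Sig$-hard.

\end{document}
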